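# On Time-Varying Control Barrier Functions of Nearly Static Complexity for Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to a logarithmic factor, how many elementary pieces a Control Barrier Function (CBF) needs in order to handle general time-varying constraints to a tolerance $\varepsilon$. We consider linear, possibly time-varying, systems with $n$ states and a symmetric convex envelope within which all sufficiently small states can be kept. The state-input constraints are arbitrary subsets of the envelope. They may be nonconvex, discontinuous in time, and revealed online.

We construct a CBF that is, at each time, a maximum of at most $C_n\varepsilon^{-n}\log_2^{n+1}(2/\varepsilon)$ affinely transformed copies of one fixed function. Its safe set contains every state from which some causal controller can meet the constraints, and it enforces them up to $\varepsilon$ times the envelope. The constant $C_n$ depends on $n$ alone, even on an infinite horizon. The shapes of the pieces and the feedback gains are fixed before the constraints are known. Static constraints can already require order $\varepsilon^{-n}$ pieces. The theorem extends to globally feedback linearizable systems and fails for general nonlinear ones. It is an existence result, and no efficient algorithm is claimed.

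**Index Terms:** Control Barrier Functions, Constrained Control, Time-Varying Systems, Viability, Non-smooth Systems

## I. Introduction

A Control Barrier Function certifies that a constraint can be met indefinitely and identifies inputs that do so [1]. For time-varying constraints, the available constructions trade simplicity against conservatism. Functions with a few time-varying coefficients [2]–[4] are easy to adapt, but their safe sets can be much smaller than necessary. Invariance conditions such as [5] verify a given family of sets without saying how complicated a good family must be. Hamilton–Jacobi methods [6] give the maximal safe set, at the price of solving a partial differential equation for each time-variation.

Wiltz and Dimarogonas [3] avoid this recomputation with uniformly time-varying CBFs $b(x)+\lambda(t)$, where $b$ is designed once and $\lambda$ follows the constraint. They leave open the general treatment of time-varying constraints, further classes with a decoupled design, and the combination of several constraints. They also note that numerical methods suffer from time as an additional, unbounded dimension. We therefore ask: *can a decoupled design with boundedly many time-varying parameters be nearly lossless for all time-variations, and how much does time add to their number?*

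We answer this for linear systems with functions of the form

$$
B(t,x)=\max_{j\text{ active at }t} b\big(L_j(t)x+\lambda_j(t)\big),\qquad
b(y):=\max\{-1,\min\{1,\,2-\|y\|_\infty\}\}. \tag{1}
$$

The matrices $L_j$ are designed once. The constraint determines only which pieces are active and their shifts $\lambda_j$.

The contributions are the following.

1. Under Assumption 1, which holds for every controllable time-invariant system, $C_n\varepsilon^{-n}\log_2^{n+1}(2/\varepsilon)$ simultaneous pieces capture the maximal safe set at all times, with constraint violation at most $\varepsilon$ relative to an envelope. The bound is independent of the dynamics, the envelope, the horizon, and the number, shape and speed of the constraints (Theorem 2).
2. The design is decoupled and causal. In particular, it handles any number of bounded, uniformly time-varying constraints without a compatibility assumption (Corollary 6).
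3. The exponent $n$ is optimal already for static constraints. For a nonlinear planar system, no horizon-independent bound exists (Section IV).

The closest constructions in control are libraries of funnels around trajectories [7], unions of invariant ellipsoids [8], and grid approximations [9], [10]. Their size depends on the system. In the usual grid estimates, the sampling time is of order $\varepsilon$ and the mesh of order $\varepsilon^2$, which gives $\varepsilon^{-2n}$ points. We know of no earlier bound for such general constraints that depends only on $n$ and $\varepsilon$.

Two ideas in the proof come from computational geometry. One is merging on a binary schedule, due to Bentley and Saxe [11] and used for geometric approximation in [12]. The other is induction on the dimension within epochs, used by Chan [13] to approximate a stream of points with bounded memory. Those settings involve neither inputs nor invariance.

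*Notation:* "Locally" means on every bounded subset of the time interval. A star denotes a dual norm, and $t^-$, $t^+$ denote one-sided limits. The maximum in (1) is $-1$ if no piece is active. We use $b$ in every dimension, with $b=1$ on $\mathbb R^0$, so that $b(y,y')=\min\{b(y),b(y')\}$.

## II. Preliminary Results

Consider

$$
\dot x=A(t)x+G(t)u,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,\quad t\in[0,T), \tag{2}
$$

where $T\le\infty$ and $A,G$ are measurable and locally bounded. A *trajectory from time $s$* is a solution $z=(x,u)$ on $[s,T)$ with measurable, locally essentially bounded input.

The *envelope* $\mathcal D(t)$ is the closed unit ball of a norm $\|\cdot\|_t$ on $\mathbb R^{n+m}$. These norms are measurable in $t$ and locally uniformly equivalent to the Euclidean norm. The envelope may shrink, grow and rotate without any global bound. Define

$$
\operatorname{size}(z):=\operatorname*{ess\,sup}_{t\ge s}\|z(t)\|_t,\qquad
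|x|_s:=\inf\{\operatorname{size}(z)\mid z\text{ starts in }x\text{ at time }s\}.
$$

**Assumption 1.** $|x|_s<\infty$ for all $s$ and $x$.

This says that sufficiently small states can be kept within the envelope. It holds for every envelope if $T<\infty$, or if $(A,G)$ is constant and controllable.

**Lemma 1.** Under Assumption 1, the following hold.

(a) The $|\cdot|_t$ are norms, locally uniformly equivalent to the Euclidean norm. The infimum is attained, and we call a minimizer *optimal*.

(b) Along every trajectory, $|x(t)|_t\le\operatorname{size}(z)$.

(c) Locally there is a constant $c$ with $|x|_t\le(1+c(t-s))|x|_s$ for $s\le t$. In particular, $|x|_t$ is measurable in $t$.

*Proof.* Homogeneity and subadditivity follow from linearity. The lower Euclidean bound follows from that of $\|\cdot\|_t$ and the continuity of the state. For the upper bound, apply zero input until $T$ if $T<\infty$. Otherwise apply it until a fixed later time and use Assumption 1 there.

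A sequence of trajectories with a common initial condition and bounded sizes has a subsequence converging weakly in $L^2$, on every bounded interval, to a trajectory. A bound $\|z(t)\|_t\le r$ holding almost everywhere on an interval is closed and convex in $L^2$, so it passes to the limit. This gives attainment.

Statement (b) follows by restricting $z$ to $[t,T)$. For (c), an optimal trajectory from $(s,x)$ satisfies $|x(t)|_t\le|x|_s$ and $|x(t)-x|_t\le c(t-s)|x|_s$. Hence $e^{-ct}|x|_t$ is nonincreasing. ∎

We next describe constraints that need not be known in advance. Let $\Omega$ be any set of scenarios, and let

$$
(x(t),u(t))\in\mathcal Z^\omega(t)\subseteq\mathcal D(t)\quad\text{for almost all }t \tag{3}
$$

be the constraint in scenario $\omega$. No regularity of $\mathcal Z^\omega$ is required. Information is modeled by equivalence relations $\sim_t$ on $\Omega$ ("indistinguishable at time $t$"), where $\omega\sim_t\omega'$ implies $\omega\sim_s\omega'$ for $s\le t$. A scenario-dependent signal is *causal* if its values up to time $t$ agree in scenarios indistinguishable at $t$.

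**Definition 1 (Maximal safe set).** A *winning strategy* from $(s,x,\omega)$ is a causal family of trajectories starting in $x$ at time $s$, one for each $\omega'\sim_s\omega$, each satisfying (3) in its scenario. The set of $x$ admitting one is $\mathcal K^\omega(s)$. The corresponding set for $\mathcal Z^\omega+\varepsilon\mathcal D$ is $\mathcal K^\omega_\varepsilon(s)$.

For a single scenario, $\mathcal K$ is the viability kernel. Any amount of preview can be modeled through $\sim_t$.

**Definition 2 (Time-varying CBF).** Let $B$ be Lipschitz in $x$, locally uniformly in $t$. Let it be absolutely continuous in $t$ between locally finitely many times, at which $B(t^-,x)\le B(t,x)\le B(t^+,x)$. It is a *time-varying CBF* for a constraint $\mathcal Z$ if there is an extended class $\mathcal K$ function $\alpha$ with the following property. For almost all $t$ and all $x\in\mathcal C(t):=\{x\mid B(t,x)\ge0\}$, some $u$ with $(x,u)\in\mathcal Z(t)$ satisfies

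$$
dB(t,x;1,A(t)x+G(t)u)\ge-\alpha(B(t,x)), \tag{4}
$$

where $dB$ is the one-sided directional derivative.

*Remark 1.* This adapts the Dini notion of [3] to measurable data and joint state-input constraints. We impose (4) on the safe set only and make no claim of attractivity. Forward invariance will be proved directly.

## III. Decoupled CBFs for General Time-Varying Constraints

We first separate the part of (1) that is designed once from the part that follows the constraint. We then state and prove the main theorem.

### A. Templates and Fillings

**Definition 3.** A *template* is a family of *slots* $(I_j,L_j,F_j)$ with the following properties.

- Each $I_j\subseteq[0,T)$ is an interval, closed on the left and open on the right. Every bounded interval meets finitely many $I_j$.
- The matrix $L_j(t)\in\mathbb R^{n\times n}$ is absolutely continuous and invertible on the closure of every bounded subinterval of $I_j$.
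- The gain $F_j(t)\in\mathbb R^{m\times n}$ is measurable and locally essentially bounded.

The *width* of the template is the largest number of intervals $I_j$ containing a common time.

A *filling* makes each slot *active* either never or on a subinterval of $I_j$ with the same right endpoint. There it specifies a locally absolutely continuous shift $\lambda_j$ and a measurable, locally essentially bounded feedforward term $\nu_j$.

A filled template defines $B$ through (1). We write

$$
y_j:=L_j(t)x+\lambda_j(t),\qquad k_j(t,x):=F_j(t)x+\nu_j(t),\qquad
\mathcal P_j(t):=\{x\mid\|y_j\|_\infty\le3\}.
$$

Outside its *cell* $\mathcal P_j(t)$, the $j$-th piece equals $-1$.

### B. Main Result

**Theorem 2.** For every $n$ there is a constant $C_n$ with the following property. Let Assumption 1 hold and let $\varepsilon\in(0,1]$. Then there is a template, depending only on $A,G,\mathcal D$ and $\varepsilon$, of width at most

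$$
C_n\,\varepsilon^{-n}\log_2^{\,n+1}(2/\varepsilon), \tag{5}
$$

such that all constraints (3), under any information structure, admit a causal filling with these properties.

1. $B^\omega(t,x)=1$ for all $t$ and all $x\in\mathcal K^\omega(t)$.
2. $B^\omega$ is a time-varying CBF for $\mathcal Z^\omega+\varepsilon\mathcal D$, with any choice of $\alpha$.
3. From $x(s)\in\mathcal C^\omega(s)$, select the first slot attaining the maximum in (1), apply $k_j$ until that slot ends, and repeat. This law switches locally finitely often. It ensures $B^\omega(t,x(t))\ge B^\omega(s,x(s))$ for all $t\ge s$, and $(x,u)\in\mathcal Z^\omega+\varepsilon\mathcal D$ almost everywhere.

In particular, for all $t$ and $\omega$,

$$
\mathcal K^\omega(t)\subseteq\mathcal C^\omega(t)\subseteq\mathcal K^\omega_\varepsilon(t). \tag{6}
$$

*Remark 2.* Assumption 1 is necessary. For $\mathcal Z=\{0\}$, statements 1 and 3 imply that a neighborhood of the origin can be kept within $\varepsilon\mathcal D$.

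*Remark 3.* The envelope need not be centered at the origin. Suppose only that $\mathcal Z^\omega(t)-\mathcal Z^\omega(t)\subseteq\mathcal D(t)$ and that $\mathcal K^\omega(0)\neq\emptyset$ for all $\omega$. Subtracting a winning strategy reduces the problem to (3). Thus moving targets are included, with a tolerance relative to their width.

### C. Proof of Theorem 2

A cell that follows a feasible trajectory is easily kept invariant. The difficulty is that new cells are constantly needed, while an old cell may be discarded only once others cover it.

We divide time into blocks. Across several blocks, all errors can be contracted, so old cells can be absorbed. Within one block, some linear coordinate has bounded total variation along every trajectory in the envelope. Slicing along this coordinate lowers the dimension by one.

Two lemmas prepare the construction. Both assume $n\ge1$ and Assumption 1. For absolutely continuous $\psi(t)\in\mathbb R^n$, put $\mu_\psi:=(\dot\psi+A^\top\psi,\ G^\top\psi)$. Along every trajectory,

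$$
\tfrac{d}{dt}(\psi^\top x)=\mu_\psi^\top z. \tag{7}
$$

**Lemma 3 (Blocks).** The interval $[0,T)$ has a locally finite partition into *blocks* $[s_i,s_{i+1})$ with the following properties. If there is a last block, we set all subsequent $s_i$ equal to $T$.

(a) If $s_{i+2M}<T$, then every $x$ starts a trajectory at time $s_i$ with size at most $4|x|_{s_i}$ and

$$
|x(s_{i+2M})|_{s_{i+2M}}\le2^{-M}|x|_{s_i}.
$$

(b) For each block there are a trajectory $v=(x_v,u_v)$ from time $s_i$, of size at most $2$, and a function $\psi$ such that, on the block,

$$
\psi^\top x_v\ge1,\qquad |\psi(t)|_t^*\le3,\qquad
\int_{s_i}^{s_{i+1}}\|\mu_\psi(t)\|_t^*\,dt\le\tfrac12. \tag{8}
$$

The function $\psi$ is absolutely continuous on the closure of every bounded subinterval of the block.

*Proof.* Call $[s,t]$, with $s<t<T$, *contracting* if every $x$ with $|x|_s\le1$ can be steered to $|x(t)|_t\le1/2$ while $\|z(r)\|_r\le4$ almost everywhere on $[s,t]$. By optimal continuation, the property persists when $t$ increases. Let $\tau(s)$ be the infimum of these $t$, or $T$ if there is none.

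We have $\tau(s)>s$. Otherwise the compactness argument of Lemma 1 would give a trajectory of size at most $1/2$ from a state with $|x|_s=1$.

Set $s_0=0$ and $s_{i+1}=\tau(s_i)$. If $s_{i+2}<T$, then $[s_i,s_{i+2}]$ is contracting. Iteration, followed by optimal continuation, proves (a).

Suppose infinitely many blocks accumulated at a finite time. By (a) and local equivalence of the norms, a trajectory with bounded speed would cover a fixed positive Euclidean distance in an arbitrarily short time. Hence the partition is locally finite.

To prove (b), put $s=s_i$ and first fix $t\in(s,s_{i+1})$. Suppose $x_0$ satisfies

$$
\psi(s)^\top x_0\le4\int_s^t\|\mu_\psi\|_r^*\,dr+\tfrac12|\psi(t)|_t^*
\qquad\text{for all }\psi\in C^1([s,t]). \tag{9}
$$

Then $(\mu_\psi,\psi(t))\mapsto\psi(s)^\top x_0$ is a well-defined linear functional, bounded by the norm on $L^1\times\mathbb R^n$ that appears on the right. The Hahn–Banach theorem and $L^1$–$L^\infty$ duality give $z$ and $x_1$, with $\|z(r)\|_r\le4$ almost everywhere and $|x_1|_t\le1/2$, such that

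$$
\psi(t)^\top x_1-\psi(s)^\top x_0=\int_s^t\mu_\psi^\top z\,dr\qquad\text{for all }\psi\in C^1([s,t]).
$$

This is the weak form of (2) with endpoints $x_0$ and $x_1$.

Since $[s,t]$ is not contracting, (9) must fail for some $x_0$ with $|x_0|_s\le1$. After scaling $\psi$,

$$
\psi(s)^\top x_0=1>4\int_s^t\|\mu_\psi\|_r^*\,dr+\tfrac12|\psi(t)|_t^*. \tag{10}
$$

Integrating (7) along optimal trajectories from time $r$ shows that $|\psi(r)|_r^*\le2$ for all $r\in[s,t]$.

It remains to pass to the whole block. Choose $s=r_0<r_1<\cdots$ tending to $s_{i+1}$, and let $x_0^p,\psi^p$ satisfy (10) for $t=r_p$. Along a diagonal subsequence, $x_0^p\to x_0$, and for every $l$ both $\psi^p(r_l)$ and $\int_{r_l}^{r_{l+1}}\|\mu_{\psi^p}\|_r^*\,dr$ converge. The limits $m_l$ of the integrals have sum at most $1/4$.

On $[r_l,r_{l+1}]$, define $\psi$ as $\psi^p$ plus the affine function that corrects its two endpoint values to their limits. For $p$ large enough, depending on $l$, we have $|\psi(r)|_r^*\le3$ there, and the integral is at most $m_l+2^{-l-3}$. The pieces join continuously, the total integral is at most $1/2$, and $\psi(s)^\top x_0=1$. The integral bound also makes $\dot\psi$ integrable up to a finite right endpoint.

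Finally, let $v$ be twice an optimal trajectory from $(s,x_0)$. By (7), $\psi^\top x_v\ge2-2\cdot\frac12=1$. ∎

The second lemma replaces open-loop trajectories by a linear feedback, which prevents cells from collapsing. It uses the change of variables $F=YW^{-1}$ familiar from [14].

**Lemma 4.** Let $z_i=(x_i,u_i)$, $i=1,\dots,n$, be trajectories of finite size from time $s$, and let $\delta>0$. There is a measurable, locally essentially bounded gain $F$ such that all solutions of $\dot x=(A+GF)x$ with $x(s)=\sum_iy_ix_i(s)$ and $\|y\|_\infty\le1$ satisfy

$$
\|(x,Fx)\|_t\le n\max_i\|z_i(t)\|_t+\delta,\qquad |x(t)|_t\le n\max_i|x_i(t)|_t+\delta.
$$

The first bound holds outside a null set independent of $y$, and the second holds for all $t$.

*Proof.* At each time $s+p<T$, $p=0,1,\dots$, start $n$ auxiliary trajectories from a basis. Give them zero input for one time unit and continue optimally. Scale them by positive factors so that all their sizes sum to at most $\delta/\sqrt n$.

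Summing over the original and auxiliary trajectories started by time $t$, put

$$
W=\sum_l x_lx_l^\top,\qquad Y=\sum_l u_lx_l^\top,\qquad F=YW^{-1}.
$$

The matrix $W$ is locally uniformly positive definite. It increases at the starting times, and between them $\dot W=(A+GF)W+W(A+GF)^\top$. Thus $x^\top W^{-1}x$ is nonincreasing. Initially it is at most $y^\top y\le n$.

With $c_l=x_l^\top W^{-1}x$, we have $(x,Fx)=\sum_lc_lz_l$ and $\sum_lc_l^2=x^\top W^{-1}x\le n$. The absolute values of the $n$ original coefficients sum to at most $n$, and every other coefficient has absolute value at most $\sqrt n$. The triangle inequality and Lemma 1(b) finish the proof. ∎

We now formulate the statement that is proved by induction. A *family of guides* is any collection of trajectories $g=(x_g,u_g)$ of size at most $1$, with arbitrary starting times. A guide is *present* from its starting time on. Guides carry labels from a fixed well-ordered set, and every selection below takes the least eligible label.

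**Proposition 5.** Let Assumption 1 hold and let $\varepsilon\in(0,1]$. There is a template of width at most (5) such that every family of guides has a filling with the following properties.

- **(P1)** If $g$ is present at $t$ and $|x-x_g(t)|_t\le600^{-n}\varepsilon$, then $B(t,x)=1$.
- **(P2)** Each slot has countably many associated guides. For almost every $t$ at which it is active, one of them, $g$, is present and satisfies $\|(x,k_j(t,x))-g(t)\|_t\le\varepsilon$ for all $x\in\mathcal P_j(t)$.
- **(P3)** For almost every such $t$ and all $x\in\mathcal P_j(t)$, each component of $y_j$ with $|y_{j,i}|\ge1$ satisfies $y_{j,i}\dot y_{j,i}\le0$ under the input $k_j$.
- **(P4)** If an active slot ends at $t<T$, then $B(t,x)\ge b(y_j(t^-,x))$ for all $x$.
- **(P5)** The filling up to time $t$ depends only on the labels of the guides present at $t$ and on those guides' restrictions to times up to $t$.

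*Proof.* We use induction on $n$, for all systems, envelopes and horizons at once. By time translation, the statement applies on any interval $[s,s')$.

For $n=0$, take one slot on $[0,T)$, active whenever a guide is present. Let $t_*$ be the infimum of the starting times. If it is attained, use the input of a guide starting at $t_*$. Otherwise, on $[t_*+2^p,t_*+2^{p+1})$, $p\in\mathbb Z$, use the input of a guide present at $t_*+2^p$. All five properties hold.

Let $n\ge1$. By Lemma 1, replacing $\|(x,u)\|_t$ with $\max\{\|(x,u)\|_t,|x|_t\}$ changes no sizes and only strengthens (P2). We may therefore assume

$$
|x|_t\le\|(x,u)\|_t. \tag{11}
$$

Set

$$
\eta=\frac{\varepsilon}{200},\qquad
H=\Big\lceil\log_2\frac{100}{\varepsilon}\Big\rceil,\qquad
\theta=\frac{\eta}{16n(H+1)},\qquad
\rho_\ell=42\eta+16n\theta\ell,
$$

so that $\rho_{H+1}=43\eta$. Say that $x$ is *$\rho$-close at $t$* if $|x-x_g(t)|_t\le\rho$ for some guide present at $t$.

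By (8), each block can be cut at *checkpoints* $s_i=t_0<t_1<\dots<t_{2^H}=s_{i+1}$ such that

$$
\int_{t_q}^{t_{q+1}}\|\mu_\psi\|_t^*\,dt\le\eta. \tag{12}
$$

*Step 1: Reduction of the dimension.* Fix $I=[t_q,t_{q+1})$. By (8), $x_v$ is locally bounded away from zero on $I$. Let $d$ be its Euclidean unit direction. Solve $\dot R=-R\dot d\,d^\top$, starting from an $(n-1)\times n$ matrix with orthonormal rows perpendicular to $d$. Both properties of the rows persist. Define

$$
\Pi_t(x,u)=(x',u'):=\Big(Rx,\ u-\frac{x_v^\top x}{x_v^\top x_v}\,u_v\Big).
$$

This map has kernel $\mathbb Rv(t)$ and right inverse $(x',u')\mapsto(R^\top x',u')$. Since $Rx_v\equiv0$, for almost all $t$ and all $(x,u)$,

$$
\dot Rx+R(Ax+Gu)=A'x'+G'u',\qquad A':=(\dot R+RA)R^\top,\quad G':=RG. \tag{13}
$$

Thus $\Pi$ maps trajectories to trajectories of a system on $I$ with $n-1$ states. Equip that system with the quotient norm

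$$
\|z'\|'_t:=\min\{\|z\|_t\mid\Pi_tz=z'\}.
$$

After modification on a null set, its data satisfy the standing conditions of Section II. Projection does not increase sizes, so $|Rx|'_t\le|x|_t$, and Assumption 1 is inherited. Take the template of the reduced system with tolerance $\eta$.

*Step 2: Slab slots.* Consider a guide at its first time of presence in $I$. By (8), $|\psi^\top x_g|\le3$. Assign it to the class $\kappa\in\mathbb Z$ obtained by rounding $\psi^\top x_g/\eta$ toward zero at that time. There are at most $7/\eta$ classes. By (7) and (12), for the rest of $I$,

$$
|\psi^\top x_g-\kappa\eta|\le2\eta. \tag{14}
$$

For each $\kappa$, fill a copy of the reduced template with the projected guides of class $\kappa$. Each reduced slot, with coordinates $y'$ and feedback $k'$, yields a *slab slot* with the same interval and activity, given by

$$
y=\Big(y'(t,Rx),\ \frac{\psi^\top x-\kappa\eta}{w(t)}\Big),\qquad
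k=k'(t,Rx)+\frac{x_v^\top x}{x_v^\top x_v}\,u_v,
$$

where

$$
w(t):=3\eta+2\int_{t_q}^t\|\mu_\psi\|_r^*\,dr\in[3\eta,5\eta].
$$

The linear parts of $y$ and $k$ do not depend on the guides. That of $y$ is invertible, also in the limit at a finite endpoint, because $\ker R=\mathbb Rx_v$ and $\psi^\top x_v\ge1$.

To verify (P1), let $|x-x_g|_t\le600^{-n}\varepsilon=600^{-(n-1)}\eta/3$. By induction, some active slot in the class of $g$ has $b(y')=1$. By (8) and (14), $|\psi^\top x-\kappa\eta|\le3\eta\le w$. Hence $B(t,x)=1$. The slab slots alone thus give (P1) at all times.

For (P2), let $x$ lie in a slab cell, let $g$ be the guide supplied by the reduced slot, and put $\Delta=(x,k)-g(t)$. Since $\|\Pi_t\Delta\|'_t\le\eta$, we can write $\Delta=\Delta_0+av$ with $\|\Delta_0\|_t\le\eta$. Apply $\psi^\top$ to the state components. By (8), (11) and (14),

$$
|a|\le3w+2\eta+3\eta\le20\eta.
$$

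Therefore, for almost all $t$,

$$
\|(x,k)-g(t)\|_t\le41\eta. \tag{15}
$$

For the first $n-1$ coordinates, (P3) follows from (13) and induction. For the last coordinate $y_n$, (15) gives $\|(x,k)\|_t\le2$. Hence $|\frac d{dt}(\psi^\top x)|\le\dot w$ by (7). Since

$$
w\dot y_n=\tfrac d{dt}(\psi^\top x)-y_n\dot w,
$$

we obtain $y_n\dot y_n\le0$ whenever $|y_n|\ge1$.

If a slab slot ends inside $I$, then (P4) follows by induction, because all slots of one class share $y_n$.

Suppose an active slab slot ends at $t=t_{q+1}<T$. Each point of its limiting cell is a limit of points of its cells at times $r\uparrow t$ at which (15) holds. The guides have a common local Lipschitz constant. By (11) and Lemma 1(c),

$$
\text{every point of the limiting cell is }\rho_0\text{-close at }t_{q+1}. \tag{16}
$$

These points are taken over by a second kind of slot.

*Step 3: Transfer slots.* The *level* of the checkpoint $t_q$, $1\le q\le2^H$, is the largest $\ell$ such that $2^\ell$ divides $q$. At each such checkpoint $s=t_q<T$ we start a group of *transfer slots*. They end at

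$$
s^+:=\begin{cases}t_{q+2^\ell},&\ell<H,\\ s_{i+1+20n},&\ell=H.\end{cases}
$$

In the first case, $s^+$ is a checkpoint of higher level in the same block. In the second case, $s=s_{i+1}$.

For each $p\in\mathbb R^n$, fix a trajectory $e[p]$ starting in $p$ at time $s$. If $\ell=H$ and $s^+<T$, take it from Lemma 3(a) with $M=10n$. In all other cases take an optimal trajectory.

By Auerbach's lemma, there is an invertible matrix $E$ with columns $E_i$ such that $|E_i|_s=1$ and $\|E^{-1}x\|_\infty\le|x|_s$. (Choose unit columns maximizing the absolute determinant and apply Cramer's rule.) Apply Lemma 4 to $e[E_1],\dots,e[E_n]$ with $\delta=2^{-10n}$. Let $F$ be the resulting gain and $\Phi(t)$ the transition matrix of $A+GF$ from time $s$.

Choose a $\theta$-net of the ball $\{|x|_s\le2\}$ in the norm $|\cdot|_s$. Volume comparison shows that $(5/\theta)^n$ points suffice. Each net point $\bar x$ receives one slot on $[s,s^+)$.

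The slot is active if some guide $g$ present at $s$ satisfies $|\bar x-x_g(s)|_s\le\rho_\ell+\theta$. In that case, select such a guide and set

$$
(x_c,u_c)=g+e[\bar x-x_g(s)],\qquad
y=(\theta\Phi E)^{-1}(x-x_c),\qquad k=u_c+F(x-x_c).
$$

Again the linear parts do not depend on the guides. Under $k$ we have $\dot y=0$, which gives (P3).

A point that is $\rho_\ell$-close at $s$ has norm at most $2$. It is therefore within $\theta$ of a net point, and the slot of that net point is active. By the choice of $E$,

$$
B(s,x)=1\quad\text{whenever }x\text{ is }\rho_\ell\text{-close at }s. \tag{17}
$$

Lemma 4 bounds $\|(x,k)-(x_c,u_c)\|_t$ on the cell by $3\theta(4n+\delta)\le15n\theta$. Thus

$$
\|(x,k)-g(t)\|_t\le4(\rho_\ell+\theta)+15n\theta\le4\rho_{H+1}=172\eta\le\varepsilon,
$$

which is (P2).

*Step 4: Ending slots.* Three cases of (P4) remain. In each, it suffices to show that $B=1$ on the limiting cell.

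For slab slots ending at a checkpoint, this follows from (16) and (17).

For a transfer slot of level $\ell<H$, the trajectories $e[p]$ are optimal. By Lemmas 1(b) and 4, at time $s^+$ the cell satisfies

$$
|x-x_g|_{s^+}\le\rho_\ell+\theta+15n\theta\le\rho_{\ell+1}.
$$

The checkpoint $s^+$ has level at least $\ell+1$, so (17) applies there.

For level $H$, Lemmas 3(a) and 4 give

$$
|x-x_g|_{s^+}\le2^{-10n}\big(\rho_H+\theta+3\theta(n+1)\big)\le2^{-10n}\varepsilon\le600^{-n}\varepsilon.
$$

Now (P1) applies. This is where the accumulated error is removed, and it is the reason the horizon does not enter the bound.

*Step 5: Causality and width.* The blocks, checkpoints, reduced systems, nets and maps $e[\cdot]$ are fixed without reference to the guides. Each assignment to a class and each activation uses only guides present at that time. The shifts and feedforward terms use only earlier selections and current values. Together with the induction hypothesis, this proves (P5). Local finiteness follows from Lemma 3 and induction.

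At any time there are at most $7/\eta$ copies of one reduced template. There is at most one transfer group of each level $\ell<H$, because groups of equal level have disjoint intervals. There are at most $20n$ groups of level $H$. The widths therefore satisfy $N_0=1$ and

$$
N_n(\varepsilon)\le\frac{1400}{\varepsilon}\,N_{n-1}\Big(\frac{\varepsilon}{200}\Big)
+(H+20n)\Big(\frac{16000\,n(H+1)}{\varepsilon}\Big)^n.
$$

Both $H+1$ and $\log_2(400/\varepsilon)$ are at most $9\log_2(2/\varepsilon)$. Hence (5) holds with

$$
C_0=1,\qquad C_n=7\cdot1800^nC_{n-1}+(9+20n)(144000\,n)^n.\qquad∎
$$

*Proof of Theorem 2.* Well-order all winning strategies. In scenario $\omega$, use as guides the trajectories of all strategies defined for $\omega$, labeled by their strategies. By (3), they have size at most $1$. Scenarios indistinguishable at $t$ have the same labels present at $t$, with the same histories. The filling of Proposition 5 is therefore causal by (P5), and statement 1 follows from (P1).

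Only countably many guides occur in (P2). Outside one null set of times, every active slot thus satisfies

$$
(x,k_j(t,x))\in\mathcal Z^\omega(t)+\varepsilon\mathcal D(t)\qquad\text{for all }x\in\mathcal P_j(t). \tag{18}
$$

Activations can only increase $B$, and by (P4) endings do not decrease it. This gives the regularity and the jump condition of Definition 2.

At almost every time, the set of active slots is locally constant and their coefficients are differentiable. Since $b$ is piecewise affine, $B$ then has all one-sided directional derivatives. If $B(t,x)\ge0$ and slot $j$ attains the maximum, (P3) gives

$$
dB(t,x;1,Ax+Gk_j)\ge0\ge-\alpha(B(t,x)).
$$

With (18), this proves statement 2.

Finally, consider the switching law. The selected slot initially has $\|y_j\|_\infty\le2$. By (P3), $\max\{1,\|y_j\|_\infty\}$ is nonincreasing while the state is in the cell. The state therefore stays in the cell, and the selected piece does not decrease. By (P4), its value does not decrease at a switch either. Slots end at locally finitely many times, so the solution exists on $[s,T)$. This and (18) prove statement 3. The law is causal, which gives (6). ∎

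### D. Application to Time-Varying Constraints

A hard constraint is enforced by applying Theorem 2 to a tightened version of it. We state this for the setting of [3] with several constraints.

**Corollary 6.** Let $(A,G)$ be constant and controllable, and consider

$$
h_i(x)+\gamma_i(t)\ge0\quad(i=1,\dots,p),\qquad u\in\mathcal U. \tag{19}
$$

Let the $h_i$ be $1$-Lipschitz, and let $\gamma$ range over any class of signals, with any preview. Suppose (19) confines $x$ and $u$ to Euclidean balls about the origin with radii $r_x,r_u>0$.

Then a causal CBF of the form (1), with the number of active pieces bounded by (5), enforces (19) for almost all $t$. Its safe set contains every state from which a causal controller can guarantee $h_i(x)+\gamma_i(t)\ge\varepsilon r_x$ for all $i$, using inputs whose closed $\varepsilon r_u$-ball lies in $\mathcal U$. The template depends only on $A,G,r_x,r_u,\varepsilon$ and the time interval.

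*Proof.* Let $\mathcal D$ be the product of the two balls and $\mathcal Z^\gamma$ the tightened constraint. Every point of $\mathcal Z^\gamma+\varepsilon\mathcal D$ satisfies (19). ∎

Feedback linearization typically makes input constraints nonconvex and state-dependent. Theorem 2 allows both.

**Corollary 7.** Consider $\dot x=f(x,u)$. Suppose $\Theta$ is a $C^1$ diffeomorphism of $\mathbb R^n$ and $\Xi(x,u)=(\Theta(x),\Upsilon(x,u))$ is a homeomorphism of $\mathbb R^{n+m}$ with

$$
\tfrac{\partial\Theta}{\partial x}f=A\Theta+G\Upsilon,
$$

where $(A,G)$ is constant and controllable. If $\Xi(\mathcal Z^\omega(t))\subseteq\mathcal D(t)$, then Theorem 2 holds for the function $B^\omega(t,\Theta(x))$, which is now locally Lipschitz in $x$. The feedback is transformed by $\Xi^{-1}$, and the relaxed constraint is $\Xi^{-1}(\Xi(\mathcal Z^\omega)+\varepsilon\mathcal D)$.

*Proof.* The map $\Xi$ is a bijection between trajectories and between winning strategies. Directional derivatives of Lipschitz functions obey the chain rule under $\Theta$. ∎

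This includes the pendulum and the omnidirectional robot of [3], with angles taken in $\mathbb R$. It does not include the unicycle and bicycle models.

### E. Discussion

The induction on the dimension matters even for one fixed system. Take $\dot x=u$ in the plane, with envelope $|u_i|\le1$, $|x_1|\le e^{-t}$, $|x_2|\le1$. The first state crosses its range in time of order $e^{-t}$, whereas halving an error in the second takes time of order one. Starting new cells at the fast rate and discarding them at the slow rate makes their number diverge. Slab slots separate the two rates, and Lemma 3 finds such a separation for every system satisfying Assumption 1.

The decoupling is weaker than in [3] in one respect: the matrices $L_j$ depend on time, although not on the constraint. Moreover, filling the template requires feasible trajectories or winning strategies from selected states. The theorem bounds how many must be followed simultaneously, not the cost of finding them.

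## IV. Limits of the Construction

The first example shows that the exponent in (5) is optimal.

**Proposition 8.** Let $\dot x=u$ in $\mathbb R^n$ and $\mathcal D=[-1,1]^{2n}$. There is a static constraint for which every set satisfying (6) has at least $(2/(3\varepsilon))^n$ connected components. Hence (1) needs at least that many pieces. Furthermore, any fixed-length encoding of safe sets that achieves (6) for all static constraints needs at least that many bits.

*Proof.* The grid $\Gamma=(-1+3\varepsilon\mathbb Z)^n\cap[-1,1]^n$ has at least $(2/(3\varepsilon))^n$ points. For $S\subseteq\Gamma$, take $\mathcal Z=S\times[-1,1]^n$. Then $\mathcal K=S$, and $\mathcal K_\varepsilon=S+[-\varepsilon,\varepsilon]^n$ is a union of disjoint closed cubes.

Any set between them has at least $|S|$ components and meets $\Gamma$ exactly in $S$. The first claim follows with $S=\Gamma$, and each piece of (1) has a convex zero super-level set. The last claim follows because the $2^{|\Gamma|}$ subsets require different safe sets. ∎

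The second example shows that the linear structure cannot simply be dropped.

**Proposition 9.** Consider the input-free system

$$
\dot x_1=-(x_1^2+x_2^2)x_2,\qquad \dot x_2=(x_1^2+x_2^2)x_1,
$$

with $T=\infty$, the disc of radius $2$ as envelope, and $\varepsilon=0.1$. For every $\tau\ge1$ there is a known constraint for which every set satisfying (6) at time $0$ has at least $3\tau/(2\pi)-1$ connected components.

*Proof.* In polar coordinates, $\dot r=0$ and $\dot\varphi=r^2$. Require $1\le r\le2$ at all times, and $x_1\ge0$ on $[0,0.1]\cup[\tau,\tau+0.1]$. Every point $(r,0)$ with $r\in[1,2]$ and $r^2\tau\in2\pi\mathbb Z$ belongs to $\mathcal K(0)$. There are at least $3\tau/(2\pi)-1$ such points.

A trajectory from $\mathcal K_\varepsilon(0)$ satisfies $r\ge0.8$ and $x_1\ge-0.2$ at times $0$ and $\tau$. The initial angle $\varphi\in(-\pi,\pi)$ is therefore continuous on $\mathcal K_\varepsilon(0)$, and $\varphi+r^2\tau$ avoids $\pi+2\pi\mathbb Z$ there. At the points above, this continuous function equals different multiples of $2\pi$, so they lie in different components. ∎

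## V. Conclusion

For linear systems satisfying Assumption 1, and for globally feedback linearizable systems, one template serves all time-varying constraints within an envelope. The resulting causal CBF contains the maximal safe set and enforces the constraints up to a prescribed relative tolerance. In fixed dimension, its number of pieces exceeds the worst case for static constraints by at most a polylogarithmic factor, regardless of the dynamics and the horizon.

It remains open whether the logarithmic factor is necessary, whether a similar bound holds under unmeasured disturbances, and which nonholonomic systems admit one.
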